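# The sample complexity of learning sparse Legendre and Fourier approximations on irregular domains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Restricting an orthonormal basis to an irregular domain produces a badly conditioned dictionary, for which the usual compressed sensing bounds are uninformative. We determine how many samples are needed to learn an $s$-sparse Legendre or Fourier approximation with unknown support on such a domain. The dimension $d\ge2$ is fixed, the closure of the domain lies in $(-1,1)^d$, and the error may contain a tolerance $\epsilon$ times the $\ell^1$-norm of the coefficients. On every $C^{1,1}$ domain the answer is $s^{\max\{1,(d-1)/2\}}$, while Monte Carlo sampling needs $s^{(d+1)/2}$, up to factors polylogarithmic in $s$, the degree and $1/\epsilon$. Near-linear sampling is thus possible in two and three dimensions, and impossible from four on. For boundaries of regularity $\beta\in[1,2]$, from Lipschitz to $C^{1,1}$, the worst-case exponents are $\max\{1,(d-1)/\beta\}$ and $1+(d-1)/\beta$. The upper bounds involve no Riesz constants, allow Hilbert-valued functions, and use an explicit sampling measure and polynomially many greedy and convex steps. The lower bounds hold for the full dictionary of degree at least $s$ and for $\epsilon\le s^{-d-2}$. Those for general sampling include randomized and adaptive schemes.**

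## I. Introduction

Let $d\ge 2$, let $D$ be a domain with $\overline D\subset(-1,1)^d$, and let $\rho$ be the uniform probability measure on $D$. Let $\mathbb V$ be a complex Hilbert space with norm $|\cdot|$. We wish to approximate $f:D\to\mathbb V$ from data

$$b_i=f(y_i)+n_i\in\mathbb V,\qquad i=1,\dots,m .$$

The dictionary $\Phi=\{\phi_\iota\}$ is the restriction to $D$ of one of two orthonormal systems on the cube:

- *Legendre:* $\phi_\iota(y)=\prod_j p_{\iota_j}(y_j)$, with $\iota\in\{0,\dots,N\}^d$ and $p_n=\sqrt{2n+1}\,P_n$.
- *Fourier:* $\phi_\iota(y)=e^{i\pi\iota\cdot y}$, with $\iota\in\{-N,\dots,N\}^d$.

Write $f_c=\sum_\iota c_\iota\phi_\iota$ and $\|c\|_1=\sum_\iota|c_\iota|$. We suppose that $f\approx f_c$ for some $c$ with at most $s$ nonzero entries, whose positions are unknown.

Cardenas, Dexter, Moraga and Adcock [1], [2] ask whether a number of samples nearly linear in $s$ suffices, and how far Monte Carlo (MC) sampling from $\rho$ can be improved. Their bound for unknown support contains the inverse square of the lower Riesz constant of $\Phi$. On an irregular domain this constant is typically exponentially small in the degree. They propose orthogonalizing the dictionary, but note that this may destroy sparsity, and that their sampling measure can then lose to MC sampling.

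We answer both questions for the domains above. Poor conditioning costs at most logarithmic factors. The power of $s$ is determined by the boundary.

## II. Main Results

Call $D$ *$\beta$-regular* if it is a Lipschitz domain ($\beta=1$) or a $C^{1,\beta-1}$ domain ($1<\beta\le2$). Put

$$\gamma=(d-1)/\beta,\qquad \delta(y)=\operatorname{dist}(y,\partial D).$$

Constants $C$, and those implied by $\lesssim$, may depend on $D$, $d$ and $\beta$. They do not depend on $s$, $N$, $m$ or the tolerances.

**Case (i): sufficient numbers of samples.** Draw the $y_i$ independently from a probability measure $\mathrm d\mu=w^{-1}\mathrm d\rho$, and set $\|g\|_{\rm disc}^2=\frac1m\sum_i w(y_i)|g(y_i)|^2$. We regard $b$ as a function on the samples.

*Theorem 2.1 (Upper bound):* Let $D$ be $\beta$-regular and $0<\epsilon,\eta\le1/2$. Suppose that

$$m\ge C\,\Gamma\, s\,\log^{\kappa}\!\Big(\frac{mN}{\epsilon\eta}\Big),\qquad \Gamma=\sup_{y\in D}\frac{w(y)}{(\delta(y)+1/s)^{\gamma}},\tag{1}$$

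where $\kappa=2d^2+6d+5$. Then, with probability at least $1-\eta$, the method of Section III-D returns $\hat f$ such that

$$\|f_c-\hat f\|_{L^2_\rho}\le C\big(\|b-f_c\|_{\rm disc}+\epsilon\|c\|_1\big)\tag{2}$$

simultaneously for all data $b$ and all $s$-sparse $c$.

For MC sampling, $\Gamma\le s^\gamma$. For the measure

$$\mathrm d\mu\propto(\delta(y)+1/s)^{-\gamma}\,\mathrm d\rho\tag{3}$$

we have $\Gamma=\int(\delta+1/s)^{-\gamma}\mathrm d\rho$. Since $\rho(\delta\le t)\lesssim t$, this is $O(1)$, $O(\log 2s)$ or $O(s^{\gamma-1})$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Up to logarithms, therefore, $s^{\max\{1,\gamma\}}$ samples from (3) suffice, as do $s^{1+\gamma}$ MC samples.

The triangle inequality turns (2) into

$$\|f-\hat f\|_{L^2_\rho}\lesssim\|f-f_c\|_{L^2_\rho}+\|f-f_c\|_{\rm disc}+\|n\|_{\rm disc}+\epsilon\|c\|_1 ,$$

and $\mathbb E\|f-f_c\|_{\rm disc}^2=\|f-f_c\|^2_{L^2_\rho}$. If the data lie in a discretization $\mathbb V_h$ with orthogonal projection $\mathcal P_h$, we run the method in $\mathbb V_h$ and apply (2) to $\mathcal P_hc$. This adds the term $\|f-\mathcal P_hf\|_{L^2_\rho}$.

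The output is a piecewise exponential sum. Projecting it orthogonally onto the span of $\Phi$ preserves (2). For fixed $D$, the number and size of the inner product evaluations and convex programs used are polynomial in $m$ and $N$. We treat these operations as exact.

For known support, near-linear sampling on general domains is available [3], [4], and MC sampling is analyzed in [5]. For unknown support, the bounds in [2], [6], [7] require a lower Riesz inequality. The term $\epsilon\|c\|$ is customary in frame approximation [5], and its effect on sampling for a known space is studied in [8]. Univariate exponential sums without this term are treated in [9], with about $s^2$ samples. That model is not covered here.

**Case (ii): necessary numbers of samples.** Take $\mathbb V=\mathbb C$. A scheme may use at most $m$ exact values of $f$, chosen randomly and adaptively, and any reconstruction. Call it *$(s,\epsilon)$-accurate* if, for every $f\in C(\overline D)$, with probability at least $2/3$,

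$$\|f-\hat f\|_{L^2_\rho}\le s\inf_{c\ s\text{-sparse}}\big(\|f-f_c\|_{L^\infty}+\epsilon\|c\|_1\big).\tag{4}$$

This is a weak requirement, because of the factor $s$ and the uniform norm. For large $s$ the method of Theorem 2.1 meets it: take $\eta=1/6$ and apply Markov's inequality to $\frac1m\sum_i w(y_i)$.

*Theorem 2.2 (Lower bound; every smooth domain):* Let $D$ be any $C^{1,1}$ domain with $\overline D\subset(-1,1)^d$. Let $N\ge s\ge C$ and $0\le\epsilon\le s^{-d-2}$. Every $(s,\epsilon)$-accurate scheme has

$$m\ge s^{\max\{1,(d-1)/2\}}/\log^C s .$$

If its points are drawn independently from a measure $\mu\le B\rho$, then $m\ge B^{-1}s^{(d+1)/2}/\log^Cs$.

*Theorem 2.3 (Lower bound; rough domains):* For every $\beta\in[1,2)$ and $\sigma>0$ there is a $\beta$-regular domain $D$ with the following property. If $N\ge s\ge C$ and $0\le\epsilon\le s^{-d-2}$, every $(s,\epsilon)$-accurate scheme has $m\ge s^{\max\{1,\gamma\}-\sigma}$. If it uses MC sampling, then $m\ge s^{1+\gamma-\sigma}$.

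The three theorems give the following sharp exponents of $s$.

| Domain | Best sampling, attained by (3) | MC sampling |
|---|---|---|
| every $C^{1,1}$ domain, $d=2$ | $1$ | $3/2$ |
| every $C^{1,1}$ domain, $d=3$ | $1$ | $2$ |
| every $C^{1,1}$ domain, $d\ge4$ | $(d-1)/2$ | $(d+1)/2$ |
| supremum over $\beta$-regular domains | $\max\{1,(d-1)/\beta\}$ | $1+(d-1)/\beta$ |

The measure proposed in [2] has density proportional to $\max_\iota|\phi_\iota|^2$. In our setting this lies between two positive constants, by Lemma 3.1, so it has the MC exponent. The measure (3) gains a power of $s$.

The proofs use several known ideas. The greedy step is the adaptive Fourier decomposition of Qian and Wang [10], and the convex step is the square-root LASSO [11]. Alternating an approximate projection with a data step follows [12]. Lemma 3.5 is a variant of the covering arguments in [13], [6]. Peaked polynomials are a standard tool for estimating Christoffel functions [14], and Theorem 2.3 uses Behrend's construction [15].

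## III. Proof of the Upper Bound

A point at depth $\delta$ lies at the end of a tube in $D$, of length about $1$ and width $\delta^{1/\beta}$. We show that a sparse function has a local expansion whose $\ell^1$-norm is about $\sqrt s$ times its root mean square on the tube. A small cell at the end of the tube can then be learned by sampling it at density $s\delta^{-\gamma}$. The current approximation stands in for data in the rest of the tube.

### A. Reduction to exponentials on tubes

Set $x=\pi y$ in the Fourier case and $x_j=\arccos y_j$ in the Legendre case. The image $\Omega$ of $D$ is again $\beta$-regular. The measure $\rho$ is comparable to Lebesgue measure on $\Omega$, and $\delta$ is comparable to the distance to $\partial\Omega$. From now on we work in the variable $x$.

An *exponential sum* is a finite sum $\sum_ja_je^{i\omega_j\cdot x}$ with real frequencies. Its *mass* is $\sum_j|a_j|$. Throughout, $L$ is a sufficiently large integer. Poisson summation gives

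$$\sum_{l\in\mathbb Z}e^{-L(u+2\pi l)^2+i\omega(u+2\pi l)}=\frac1{2\sqrt{\pi L}}\sum_{\nu\in\mathbb Z}e^{-(\nu-\omega)^2/4L}e^{i\nu u}.\tag{5}$$

Let $G_\omega(u)$ be the right side restricted to $|\nu-\omega|\le2L$. It has $O(L)$ terms and mass $O(1)$, and it differs from (5) by $O(e^{-L})$. In particular,

$$|G_\omega(u)-e^{-Lu^2+i\omega u}|\lesssim e^{-L},\qquad|u|\le\pi.\tag{6}$$

*Lemma 3.1:* Fix a compact interval $I\subset(0,\pi)$. Then $|p_n(\cos x)|\lesssim1$ on $I$. Moreover, there is a sine polynomial $\tilde p_n$ of mass $O(L)$, with frequencies in $(n,n+CL]$, such that $|p_n(\cos x)-\tilde p_n(x)|\le e^{-L}$ on $I$.

*Proof:* Heine's sine series [16, (14.13.1)], summed using the beta integral, states that

$$P_n(\cos x)=\frac2\pi\operatorname{Im}\Big[e^{i(n+1)x}\int_0^1\frac{t^n\,\mathrm dt}{\sqrt{1-t}\,\sqrt{1-te^{2ix}}}\Big],\qquad 0<x<\pi.$$

Write $1-te^{2ix}=(1+t)\big(1-\frac{2t}{1+t}e^{ix}\cos x\big)$ and expand binomially. This gives

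$$p_n(\cos x)=\sum_{k\ge0}a_{n,k}\cos^k x\,\sin((n+k+1)x),$$

with $0\le a_{n,k}\le\frac2\pi\sqrt{2n+1}\int_0^1t^n(1-t^2)^{-1/2}\mathrm dt\lesssim1$. The series converges geometrically on $I$. Truncate it after $CL$ terms. ∎

*Lemma 3.2 (Tubes):* Let $e^{-L}\le\tau\le1/(4L)$. There are a partition of $\Omega$ into finitely many Borel cells $K$ and invertible affine maps $A_K(t,u)$, $(t,u)\in\mathbb R\times\mathbb R^{d-1}$, with linear parts of norm $O(1)$, such that the tubes $T_K=A_K((0,1)\times(-\pi,\pi)^{d-1})$ satisfy:

1. $T_K\subset\Omega$ and $K\subset A_K([-\tau,1/L]\times\{|u|\le L^{-1/2}\})$.
2. $\sum_K\mathbf 1_{T_K}\lesssim L^d$.
3. $|T_K|\gtrsim L^{-d}(\delta(x)+\tau)^\gamma$ for all $x\in K$.

*Proof:* By compactness there are $r_0\in(0,1]$ and finitely many rigid charts $(x',x_d)$ in which the boundary is a graph $x_d=\varphi(x')$ and

$$\{|x'|_\infty\le3r_0,\ 0<x_d-\varphi(x')<2r_0\}\subset\Omega .$$

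Every point sufficiently near the boundary has, in some chart, $|x'|_\infty\le r_0$ and $x_d-\varphi(x')\asymp\delta(x)$.

Fix a chart. Put $h=r_0\tau$ and $\delta_j=2^jh$, for those $j\ge0$ with $2\delta_j\le r_0/L$. Let $r_j=\delta_j^{1/\beta}/C$, and cover $[-r_0,r_0]^{d-1}$ by a grid of cubes $Q$ with side $r_j/\sqrt{dL}$ and centres $x_Q'$. If $C$ is large, regularity gives an affine function $\ell_Q$ of bounded slope such that $|\varphi-\ell_Q|\le\delta_j/4$ whenever $|x'-x'_Q|_\infty\le\pi r_j$. Define

$$K=\{x'\in Q,\ \delta_j-h<x_d-\varphi(x')\le2\delta_j-h\},$$

$$A_K(t,u)=\big(x',\ \ell_Q(x')+\delta_j/4+r_0t\big),\qquad x'=x_Q'+r_ju .$$

On $T_K$ we have $0<x_d-\varphi(x')<2r_0$. On $K$ we have $\delta_j/2-h\le r_0t\le2\delta_j$ and $|u|\le L^{-1/2}$. This proves 1).

Also $|T_K|\gtrsim\delta_j^\gamma$, and $\delta(x)+\tau\lesssim\delta_j$ on $K$, which proves 3). Each level $j$ has overlap $O(L^{(d-1)/2})$ and there are $O(L)$ levels, which proves 2).

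These cells cover all points with $\delta(x)\le1/(CL)$. Cover the rest by grid cubes of side $r_1'L^{-2}$, where $r_1'$ is a small constant. For a cube with lowest corner $x_0$, take $A_K(t,u)=x_0+r_1'L^{-1}(u,t)$. These tubes lie in $\Omega$, have volume $\asymp L^{-d}$ and have overlap $O(L^d)$. Finally, pass to subsets to make the cells disjoint. ∎

### B. Exponential sums on a half-cylinder

Let $\mathcal H=L^2((0,\infty)\times\mathbb T^{d-1};\mathbb V)$, with normalized measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. In this subsection $\|\cdot\|$ is its norm. For $\alpha=(\lambda,\nu)$ with $\operatorname{Re}\lambda>0$ and $\nu\in\mathbb Z^{d-1}$, put $e_\alpha(t,u)=e^{-\lambda t+i\nu\cdot u}$.

For a list $\Lambda=(\alpha_1,\dots,\alpha_k)$, let $E_\Lambda$ be the span, with coefficients in $\mathbb V$, of the functions $t^le_\alpha$, where $l$ is less than the multiplicity of $\alpha$ in $\Lambda$. These functions are defined for all real $t$, and $E_\Lambda$ is invariant under translation in $t$.

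We recall the Takenaka–Malmquist construction [17]. Let $W_\alpha$ multiply the Laplace transform of the $\nu$th Fourier coefficient in $u$ by $(z-\bar\lambda)/(z+\lambda)$, leaving the other coefficients unchanged. It is an isometry of $\mathcal H$ onto $(e_\alpha\mathbb V)^\perp$. On the $\nu$th coefficient its adjoint is

$$(W_\alpha^*g)(t)=g(t)-2\operatorname{Re}\lambda\int_0^\infty e^{-\bar\lambda t'}g(t+t')\,\mathrm dt'.\tag{7}$$

The product $W_{\alpha_1}\cdots W_{\alpha_k}$ has range $E_\Lambda^\perp$. The scalar space $E_\Lambda$ has an orthonormal basis $g_j(t)e^{i\nu_j\cdot u}$, where $g_j$ has Laplace transform

$$\frac{\sqrt{2\operatorname{Re}\lambda_j}}{z+\lambda_j}B_j(z),\qquad B_j(z)=\prod_{l<j,\ \nu_l=\nu_j}\frac{z-\bar\lambda_l}{z+\lambda_l}.$$

In particular $g_j(0)=\sqrt{2\operatorname{Re}\lambda_j}$. For an integer $M$, define the finite grid

$$\mathcal X_M=\{(1-i\xi,\nu):\ \xi\in M^{-4}\mathbb Z,\ |\xi|\le M^4,\ |\nu|_\infty\le M\}.$$

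*Lemma 3.3 ($\ell^1$-expansion without separation):* Let $C\le M\le e^L$. Let $\Lambda$ have length $k$, with $kL\le M$, $1\le\operatorname{Re}\lambda_j\le L$ and $|\lambda_j|,|\nu_j|_\infty\le M$. For every $g\in E_\Lambda$ there are coefficients $a$ with

$$\|a\|_1\lesssim L^{3/2}\sqrt k\,\|g\|,\qquad\Big|g-\sum_{\alpha\in\mathcal X_M}a_\alpha e_\alpha\Big|\le\frac{\|g\|}M\quad\text{for }-\frac1{kL}\le t\le1 .$$

*Proof:* Extend $g_j|_{t\ge0}$ by $g_j(0)e^t$ for $t<0$. The extension has Fourier transform

$$\sqrt{2\operatorname{Re}\lambda_j}\Big(\frac{B_j(i\xi)}{\lambda_j+i\xi}+\frac1{1-i\xi}\Big).$$

Since $|B_j(i\xi)|=1$, the integral of its modulus over $|\xi|\le2M$ is $O(\sqrt L\log M)$. For $|\xi|\ge2M$ we have $|B_j(i\xi)-1|\le4kL/|\xi|$. The leading terms then cancel, and the transform is $O(\sqrt L\,M/\xi^2)$.

Multiply the extension by $e^{2-|t-2|}$, whose transform is $O(1/(1+\xi^2))$. The product equals $e^tg_j(t)$ on $[0,2]$. Its transform has $L^1$-norm $O(L^{3/2})$, of which $O(L^{3/2}M^{-3})$ lies outside $[-M^4,M^4]$. Discard that part and round the other frequencies to $M^{-4}\mathbb Z$. This approximates $g_j$ on $[0,2]$ by a combination of the $e^{-(1-i\xi)t}$, with coefficient sum $O(L^{3/2})$ and error $O(L^{3/2}M^{-3})$.

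Now write $g=\sum_jv_jg_je^{i\nu_j\cdot u}$, so that $\sum_j|v_j|\le\sqrt k\|g\|$. We obtain the required coefficient bound on $0\le t\le2$, with error $O(M^{-3/2}\|g\|)$.

It remains to reach negative $t$. The same expansion gives $\int|g(0,u)|^2\mathrm du\le2kL\|g\|^2$. By translation invariance, $\psi(t)=\|g(t+\cdot,\cdot)\|^2$ satisfies $-\psi'\le2kL\psi$. Thus $\psi(-1/(kL))\le e^2\|g\|^2$. Apply the previous paragraph to $g(\cdot-1/(kL),\cdot)$ and translate back. ∎

Given $F\in\mathcal H$ vanishing for $t>1$, consider the following *greedy procedure*. Set $F_0=F$. Choose $\alpha_{i+1}\in\mathcal X_M$ to maximize $|\int F_i\bar e_\alpha|$, and set $F_{i+1}=W^*_{\alpha_{i+1}}F_i$. After $k_1$ steps, return the orthogonal projection $v$ of $F$ onto $E_{(\alpha_1,\dots,\alpha_{k_1})}$.

*Lemma 3.4 (Approximate projection):* Let $\Lambda$ have length $k_0$ and satisfy the hypotheses of Lemma 3.3. If $k_1\ge Ck_0L^4$, then for every $q\in E_\Lambda$,

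$$\|F-v\|\le3\|F-q\|+e^{-L}\|F\|.$$

*Proof:* The description of the ranges shows that $\|F-v\|=\|F_{k_1}\|$ and

$$\|F_{i+1}\|^2=\|F_i\|^2-2\max_{\alpha\in\mathcal X_M}\Big|\int F_i\bar e_\alpha\Big|^2.\tag{8}$$

Put $q_i=W^*_{\alpha_i}\cdots W^*_{\alpha_1}q$. By (7), $q_i$ remains in $E_\Lambda$ and $F_i$ vanishes for $t>1$. Also $\|F_i-q_i\|\le\|F-q\|$.

Suppose that $\|F_i\|>3\|F-q\|$. Then $\|q_i\|\le\frac43\|F_i\|$ and $|\langle F_i,q_i\rangle|\ge\frac23\|F_i\|^2$. Expand $q_i$ by Lemma 3.3. The remainder contributes at most $\|F_i\|\|q_i\|/M\le\frac13\|F_i\|^2$ to the inner product. Therefore

$$\|F_i\|\lesssim L^{3/2}\sqrt{k_0}\,\max_\alpha\Big|\int F_i\bar e_\alpha\Big| .$$

By (8), $\|F_{i+1}\|^2\le(1-1/(Ck_0L^3))\|F_i\|^2$. The norms $\|F_i\|$ never increase, so the claim follows. ∎

### C. A sampling inequality

*Lemma 3.5:* Let $\psi_1,\dots,\psi_n$ be scalar functions with $|\psi_j|\le1$. Let $\mu_m$ be the empirical measure of $m$ independent samples from $\mu$, and let $L\ge\log(mn)$. With probability at least $1-e^{-L}$, every $g=\sum_ja_j\psi_j$ with $a_j\in\mathbb V$ satisfies

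$$\int|g|^2\mathrm d\mu\lesssim\int|g|^2\mathrm d\mu_m+\frac{L^3}m\|a\|_1^2 .$$

*Proof:* First take scalar coefficients with $\|a\|_1=1/2$. Then $g$ lies in the convex hull of the functions $\pm\psi_j,\pm i\psi_j$. For dyadic $r\in[m^{-1/2},1]$, let $\mathcal G_r$ consist of the averages of $\lceil CL/r^2\rceil$ of these functions. Thus $\log|\mathcal G_r|\lesssim L^2/r^2$.

For a fixed set $E$, Chernoff's bound gives $\mu(E)\le2\mu_m(E)+8t/m$ with probability at least $1-e^{-t}$. By a union bound, with probability at least $1-e^{-L}$,

$$\mu(|g'|>2r)\le2\mu_m(|g'|>2r)+\frac{CL^2}{r^2m}\qquad\text{for all }r\text{ and all }g'\in\mathcal G_r .$$

Given $g$, form $g'\in\mathcal G_r$ by independent draws from its convex representation. Hoeffding's inequality gives $\mathbb P(|g(x)-g'(x)|>r)\le1/(2m)$ at every $x$. Hence some $g'$ has $(\mu+\mu_m)(|g-g'|>r)\le1/m$. It follows that

$$\mu(|g|>3r)\le2\mu_m(|g|>r)+\frac{CL^2}{r^2m}.$$

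Multiply by $r^2$ and sum over the $O(L)$ values of $r$. The set where $|g|\le6m^{-1/2}$ contributes $O(1/m)$ to the integral. This proves the scalar case.

For vector coefficients, apply it to $\langle a_j,Z\rangle$, where $Z$ is a standard complex Gaussian vector in their span. Take expectations, using $\mathbb E(\sum_j|\langle a_j,Z\rangle|)^2\le\|a\|_1^2$. ∎

### D. The method and the proof of Theorem 2.1

With suitably large constants, set

$$L=\lceil C\log(mN/(\epsilon\eta))\rceil,\qquad k_0=\lceil CsL^{2d-1}\rceil,\qquad k_1=\lceil Ck_0L^4\rceil,$$

$$k=k_0+k_1,\qquad\tau=1/(kL),\qquad M_1=mN,\qquad M_2=2M_1^4 .$$

Then $k\lesssim sL^{2d+3}$ and $M_2\le e^L$. Since $\Gamma\gtrsim1$, condition (1) also gives $kL\le m$.

Take the cells of Lemma 3.2. On $K\cup T_K$ use the coordinates $(t,u)=A_K^{-1}x$, and put

$$\chi=e^{-Lt-L|u|^2},\qquad\Psi a=\frac{\mathbf 1_K}{\chi}\sum_{\alpha\in\mathcal X_{M_2}}a_\alpha e_\alpha,$$

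$$w_K=\sup_Kw,\qquad\sigma_K=\sqrt{w_KL^3/m}.$$

Note that $\chi\le1$ on $T_K$, and $e^{-2}\le\chi\le e$ on $K$.

*Method.* Start from $f^0=0$. For $l=0,\dots,L-1$, do the following for every cell.

1. Apply the greedy procedure, with grid $\mathcal X_{M_1}$ and $k_1$ steps, to $F=\chi f^l\mathbf 1_{\{0<t<1\}}$. Call the result $v$. This step uses no data.
2. Find $\hat a$ minimizing $\sigma_K\|a\|_1+\|\mathbf 1_K(b-v/\chi-\Psi a)\|_{\rm disc}$.
3. Set $f^{l+1}=v/\chi+\Psi\hat a$ on $K$.

Return $\hat f=f^L$.

*The random event.* Apply Lemma 3.5, with $CL$ in place of $L$, to the functions $e^{-3}(w/w_K)^{1/2}\mathbf 1_Ke_\alpha/\chi$. By Lemma 3.2 there are at most $e^{CL}$ cells. So, with probability at least $1-\eta$,

$$\|\Psi a\|_{L^2_\rho}\lesssim\|\Psi a\|_{\rm disc}+\sigma_K\|a\|_1\qquad\text{for all }K\text{ and }a.\tag{9}$$

The remaining argument is deterministic. Fix $b$ and an $s$-sparse $c$, and put $\zeta=L^de^{-L}\|c\|_1$.

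*The local model.* By Lemma 3.1, $f_c$ is within $O(\zeta)$ on $\Omega$ of an exponential sum with $O(sL^d)$ terms, mass $O(L^d\|c\|_1)$ and frequencies $O(N+L)$. In the Fourier case it already is such a sum.

Pass to the coordinates $(t,u)$, multiply by $\chi$, and apply (6) in each component of $u$. We obtain a combination $q$ of at most $k_0$ functions $e_{(\lambda,\nu)}$, with $\operatorname{Re}\lambda=L$ and $|\lambda|,|\nu|_\infty\le M_1$. Its coefficient sum is $O(L^d\|c\|_1)$, and

$$|\chi f_c-q|\lesssim\zeta\quad\text{on }K\cup T_K,\qquad\|q\mathbf 1_{\{t>1\}}\|_{\mathcal H}\lesssim\zeta .$$

Hence $\|F-q\|_{\mathcal H}\lesssim|T_K|^{-1/2}\|f^l-f_c\|_{L^2(T_K)}+\zeta$. Also $e^{-L}\|q\|_{\mathcal H}\lesssim\zeta$. Lemma 3.4 therefore gives

$$R_K:=\|q-v\|_{\mathcal H}\lesssim|T_K|^{-1/2}\|f^l-f_c\|_{L^2(T_K)}+\zeta .\tag{10}$$

*The error on one cell.* Apply Lemma 3.3 to $q-v$, with $M=M_2$. On $K$ we obtain

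$$f_c=v/\chi+\Psi a+r,\qquad\|a\|_1\lesssim L^{3/2}\sqrt k\,R_K,\qquad|r|\lesssim\zeta+R_K/m .$$

Put $e=\mathbf 1_K(b-f_c+r)$. Minimality of $\hat a$ and the triangle inequality give

$$\|\Psi(\hat a-a)\|_{\rm disc}+\sigma_K\|\hat a-a\|_1\le2\|e\|_{\rm disc}+2\sigma_K\|a\|_1 .$$

Both $\|\mathbf 1_K\|^2_{\rm disc}$ and $\rho(K)$ are at most $w_K$. Thus (9) yields

$$\|\mathbf 1_K(f^{l+1}-f_c)\|_{L^2_\rho}^2\lesssim\|\mathbf 1_K(b-f_c)\|_{\rm disc}^2+\frac{kL^6}m\,w_KR_K^2+w_K\zeta^2.\tag{11}$$

*Summing over cells.* We have $\delta+1/s\lesssim L^{2d+4}(\delta+\tau)$ and $\gamma\le d-1$. The definition of $\Gamma$ and part 3) of Lemma 3.2 give $w_K\lesssim\Gamma L^{2d^2+3d-4}|T_K|$. By part 2),

$$\sum_K\frac{w_K}{|T_K|}\mathbf 1_{T_K}\lesssim\Gamma_1,\qquad\sum_Kw_K\lesssim\Gamma_1,\qquad\Gamma_1:=\Gamma L^{2d^2+4d-4}.$$

Insert (10) into (11) and sum over $K$. The coefficient of $\|f^l-f_c\|^2_{L^2_\rho}$ is at most a constant times

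$$\Gamma_1kL^6/m\lesssim\Gamma sL^\kappa/m .$$

Condition (1) makes this coefficient at most $1/4$. Therefore

$$\|f^{l+1}-f_c\|^2_{L^2_\rho}\le\tfrac14\|f^l-f_c\|^2_{L^2_\rho}+C\|b-f_c\|_{\rm disc}^2+Cm\zeta^2 .$$

Finally, $\|f_c\|_{L^2_\rho}\lesssim\|c\|_1$, $2^{-L}\le\epsilon$ and $\sqrt m\,\zeta\lesssim\epsilon\|c\|_1$. Iterating $L$ times proves (2). ∎

## IV. Proofs of the Lower Bounds

In this section $s$ is large and $L=\lceil C_1\log s\rceil$, with $C_1$ a large constant. We keep the variable $x$, and assume that $N\ge s$ and $\epsilon\le s^{-d-2}$.

### A. Hidden peaks

*Lemma 4.1:* Let $z\in\overline\Omega$ and $|\omega|_\infty\le s/2$. There is an $O(L^d)$-sparse $c$ with $\|c\|_1\lesssim L^d$ and

$$\big|e^{-L|x-z|^2+i\omega\cdot(x-z)}-f_c(x)\big|\lesssim s^2e^{-L/C}\qquad\text{on }\overline\Omega ,$$

where $C$ does not depend on $C_1$.

*Proof:* By taking products it suffices to treat one variable. In the Fourier case use $G_\omega(x-z)$. Since $|x-z|\le2\pi-1/C$, the terms with $l\ne0$ in (5) sum to $O(e^{-L/C})$.

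In the Legendre case put $H(x)=G_\omega(x-z)+G_\omega(-x-z)$. This is a polynomial in $\cos x$ of degree at most $s$. By (5), it is within $O(e^{-L/C})$ of the target on $[0,\pi]$. Its Legendre coefficients are

$$c_n=\frac12\int_0^\pi H(x)\,p_n(\cos x)\sin x\,\mathrm dx=O(1).$$

Choose a compact interval $I\subset(0,\pi)$ whose interior contains the coordinate projections of $\overline\Omega$. On $[0,\pi]\setminus I$ we have $|H|\lesssim e^{-L/C}$, while $p_n(\cos x)$ and $\tilde p_n$ are $O(s)$. Replacing $p_n(\cos x)$ by $\tilde p_n$ therefore changes $c_n$ by $O(se^{-L/C})$.

Both $H$ and $\tilde p_n\sin x$ are cosine polynomials. By orthogonality, the modified integral vanishes unless $|n-|\omega||\le CL$. Discard all other coefficients. There are at most $s+1$ of them, and the $p_n(\cos x)$ are uniformly bounded on $I$. ∎

Call an exponential sum $g$ a *peak for* $U\subset\overline\Omega$ if:

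- it has at most $s/L^{d+1}$ terms, mass $O(1)$, and frequencies $|\omega|_\infty\le s/2$;
- $|g(z)|\ge1/2$ at some $z\in U$;
- $|g|\lesssim e^{-L}$ on $\overline\Omega\setminus U$.

*Lemma 4.2:* Suppose that disjoint Borel sets $U_1,\dots,U_M$ have peaks. Then every $(s,\epsilon)$-accurate scheme has $m\ge M/3$. If it samples independently from $\mu$, then also $m\ge1/(3\mu(U_1))$.

*Proof:* Let $g$ be the peak for $U_j$, and put $G=e^{-L|x-z|^2}g$. Define $F_j=G\max\{0,1-Ce^{-L}/|G|\}$, with $F_j=0$ where $G=0$. This function is continuous, vanishes off $U_j$, and is within $O(e^{-L})$ of $G$.

Apply Lemma 4.1 to each term of $g$. We obtain an $s$-sparse $c$ with $\|c\|_1\lesssim L^d$ and $\|F_j-f_c\|_{L^\infty}\le s^{-d-1}$, provided that $C_1$ is large. So the right side of (4) for $F_j$ is $O(s^{-d})$.

On the other hand, $|\nabla G|\lesssim s$, so $|F_j|\ge1/4$ within distance $1/(Cs)$ of $z$. Since $\Omega$ is Lipschitz, $\|F_j\|_{L^2_\rho}\gtrsim s^{-d/2}$. The output $0$ therefore violates (4) for $F_j$.

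Run the scheme on $f=0$. By (4), it returns $0$ with probability at least $2/3$. If either asserted bound fails, some $U_j$ is sampled with probability less than $1/3$. Whenever it is not sampled, the run on $F_j$ with the same random choices is identical. The scheme then returns $0$ on $F_j$ with probability greater than $1/3$, a contradiction. ∎

We build peaks from a power of the Dirichlet kernel. Fix $R\ge1$. For $0<h\le1$ let

$$J_h(t)=\Big(\frac{\sin((2n+1)t/2R)}{(2n+1)\sin(t/2R)}\Big)^{L},\qquad n=\lceil5R/h\rceil .$$

It has mass $1$, $O(L/h)$ terms and frequencies $O(L/h)$. Moreover,

$$J_h(0)=1,\qquad|J_h(t)|\le(\pi/10)^L\le e^{-L}\quad\text{for }h\le|t|\le R .$$

Below, $R$ is a constant exceeding all the arguments at which this bound is used.

### B. Proof of Theorem 2.2

Take $h=L^3s^{-1/d}$. The function $\prod_jJ_h(x_j-z_j)$ is a peak for the cube of half-width $h$ about $z$. Any domain contains $\gtrsim h^{-d}$ disjoint such cubes. Lemma 4.2 gives

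$$m\gtrsim s/L^{3d}.\tag{12}$$

This bound holds on every Lipschitz domain.

Next let $\Omega\subset B(0,R/2)$. For $|a|=R$, choose a point $z=z(a)\in\overline\Omega$ farthest from $a$. The outward normal there is $n=(z-a)/|z-a|$. Expanding $|x-a|^2\le|z-a|^2$ gives

$$|x-z|^2\le3R\;n\cdot(z-x),\qquad x\in\overline\Omega .$$

The cap $U_z=\{x\in\overline\Omega:n\cdot(z-x)<h\}$ therefore lies in $B(z,\sqrt{3Rh})$ and has volume $O(h^{(d+1)/2})$. For $h=L^{d+3}/s$, the function $J_h(n\cdot(z-x))$ is a peak for $U_z$.

The point $a$ is where the ray from $z$ in direction $-n$ meets the sphere of radius $R$. This intersection depends in a Lipschitz way on $(z,n)$, and the normal of a $C^{1,1}$ domain is Lipschitz. Hence $|a-a'|\lesssim|z(a)-z(a')|$.

A $C\sqrt h$-separated set on the sphere thus produces $\gtrsim h^{-(d-1)/2}$ disjoint caps. Lemma 4.2 gives $m\gtrsim h^{-(d-1)/2}$ in general, and $m\gtrsim B^{-1}h^{-(d+1)/2}$ when $\mu\le B\rho$. Together with (12), this proves the theorem. ∎

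### C. Proof of Theorem 2.3

We attach many small teeth to a flat boundary. Their positions imitate a sphere of high dimension, so that each tooth can be isolated with few terms. Fix a large integer $r$, on which the constants may now depend.

*The positions.* Let $q$ be a large power of $4$. For integer digits $0\le a_j\le q/8$, put

$$t_a=2\pi\sum_{j=1}^ra_jq^{-j}\in[0,1],\qquad\Theta_a=(q^{j-1}t_a\bmod2\pi)_{j=1}^r\in[0,1]^r .$$

Considering the last digit in which $a$ and $a'$ differ shows that $|\Theta_a-\Theta_{a'}|\ge2\pi/q$. By pigeonholing, there is a set $\mathcal A_q$ of $\gtrsim q^{r-2}$ digit vectors on which $|\Theta_a|^2$ varies by at most $q^{-2}$. For distinct $a,a'\in\mathcal A_q$,

$$\Theta_a\cdot(\Theta_a-\Theta_{a'})=\tfrac12\big(|\Theta_a-\Theta_{a'}|^2+|\Theta_a|^2-|\Theta_{a'}|^2\big)\ge19q^{-2}.\tag{13}$$

Apply (6) in $r$ variables to each term of

$$e^{-L|\theta-\Theta_a|^2}J_{q^{-2}}\big(\Theta_a\cdot(\theta-\Theta_a)\big).$$

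This gives a trigonometric polynomial on $\mathbb T^r$ that approximates the displayed function to $O(e^{-L})$ when $|\theta-\Theta_a|_\infty\le\pi$. Substitute $\theta=(t,qt,\dots,q^{r-1}t)$, and call the result $H_a(t)$.

It has $O(L^{r+1}q^2)$ terms, mass $O(1)$ and frequencies $O(Lq^{r+1})$. Also $H_a(t_a)=1+O(e^{-L})$. Moving $t$ by at most $q^{-r-1}/r$ changes $\Theta_a\cdot\theta$ by at most $q^{-2}$. So (13) gives

$$|H_a(t)|\lesssim e^{-L}\qquad\text{if }|t-t_{a'}|\le q^{-r-1}/r\text{ for some }a'\in\mathcal A_q\setminus\{a\}.\tag{14}$$

*The domain.* Choose a small smooth domain with closure in $(0,\pi)^d$ and with a flat top. After translating coordinates, it lies in $\{x_d<0\}$, and its boundary contains a neighbourhood of $0$ in $\{x_d=0\}$.

Fix a smooth function $\psi$ supported in $(-1,1)^{d-1}$, with $0\le\psi\le1=\psi(0)$. For every sufficiently large $q=4^j$, set $h_q=q^{-r-2}/r$. For every $(a^1,\dots,a^{d-1})\in\mathcal A_q^{d-1}$, raise the top by the tooth

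$$h_q^\beta\,\psi\big((x'-z')/h_q\big),\qquad z_i'=(1+t_{a^i})/q .$$

The teeth have disjoint supports. Their sum is Lipschitz, and for $\beta>1$ its gradient is $(\beta-1)$-Hölder. The resulting domain $\Omega$ is therefore $\beta$-regular, and so is the corresponding $D$.

*The peaks.* For the tooth at $z'$, consider

$$g(x)=J_{h_q^\beta/2}(x_d-h_q^\beta)\;J_{1/(4q)}(x_1-z_1')\prod_{i=1}^{d-1}H_{a^i}(qx_i-1).$$

It equals $1+O(e^{-L})$ at the tip $(z',h_q^\beta)$, and each factor is $O(1)$ everywhere. It is $O(e^{-L})$ on the rest of $\overline\Omega$ outside this tooth, for the following reasons.

- The first factor is $O(e^{-L})$ where $x_d\le0$.
- The second is $O(e^{-L})$ on teeth belonging to other values of $q$.
- By (14), the product is $O(e^{-L})$ on the other teeth belonging to $q$.

The number of terms of $g$ and the size of its frequencies are both $O(L^Cq^E)$, where $E=\beta(r+2)+2d-1$. Choose the largest $q$ for which this bound is at most $s/L^{d+1}$. Then $g$ is a peak for its tooth, and $q\gtrsim(s/L^C)^{1/E}$.

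There are $\gtrsim q^{(r-2)(d-1)}$ such teeth, each of volume $O(q^{-(r+2)(\beta+d-1)})$. As $r\to\infty$,

$$\frac{(r-2)(d-1)}E\to\gamma,\qquad\frac{(r+2)(\beta+d-1)}E\to1+\gamma .$$

Take $r$ large in terms of $\sigma$. Lemma 4.2 and (12) complete the proof. ∎

## V. Conclusion

For Legendre and Fourier dictionaries on domains with closure inside the cube, the cost of an unknown support is governed by the boundary. In the error model (2), the measure (3) attains the optimal power of $s$ on every $C^{1,1}$ domain, and the optimal worst-case power in every class from Lipschitz to $C^{1,1}$. On $C^{1,1}$ domains it improves on MC sampling by a factor of $\sqrt s$ in the plane and $s$ in higher dimensions, up to logarithms. For $d\ge4$, no scheme achieves near-linear sampling on such a domain under the hypotheses of Theorem 2.2.

Several questions remain. Our constants depend on the dimension, and the logarithmic power $\kappa$ is large, so we make no claim about practical efficiency. The upper bound does not cover $\epsilon=0$. Domains that touch the cube, including the shell in Fig. 2 of [1], are covered only after the bounding box is enlarged by a fixed factor. Finally, an individual rough domain may have a smaller exponent than the worst one in its class.
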